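\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Isolation of Optimal Clusterings and Smoothed Lipschitz Stability of Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Global solutions of the multi-source Weber problem can jump under arbitrarily small changes of the data. We show that such jumps are rare, for any number of facilities and in any dimension $n\ge2$. First, we prove an isolation theorem for every strictly convex Minkowski function, without smoothness or symmetry: after a Gaussian perturbation of arbitrary data, the probability that a second clustering comes within a factor $1+\theta$ of the optimum is at most $K\theta$. The order in $\theta$ is sharp, and $K$ is polynomial in the number of points, the dimension, and the inverse noise level whenever the modulus of convexity has power type. In particular, almost every data set has exactly one optimal clustering. Then, we obtain stability estimates for the facilities. For the Euclidean norm and all $\ell_p$ norms with $1<p\le2$, with high probability the global solution mapping is Lipschitz continuous at the data and the objective grows quadratically, with polynomial constants. Two examples show the roles of strict convexity and symmetry.
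\end{abstract}

\section{Introduction}

Fermat asked for a point whose total distance to three given points is least. Weber used the version with many points as a model of industrial location, and Cooper~\cite{Cooper} allowed several facilities, each customer being served by the nearest one. The resulting multi-source Weber problem, also called the continuous $k$-median problem, is NP-hard already in the plane~\cite{MS}. A solution has a discrete part, the partition of the customers into clusters, and a continuous part, the positions of the facilities. Either part can react discontinuously to errors in the data.

The stability theory of such models was developed by Cuong, Yao, Yen, and their coauthors; see~\cite{CYY} for squared distances and \cite[Section~1]{HLNY} for an account of the Euclidean Weber problem. Hai, Long, Nam, and Yen~\cite{HLNY} extended it to distances given by a Minkowski function. They proved that the optimal value is Lipschitz continuous and that the global solution mapping is upper semicontinuous at pairwise distinct data. Their Example~4.4 shows that a tie between two clusterings can destroy lower semicontinuity. Set-valued targets are treated in~\cite{LNTT}. For a constrained model, Long and Nam \cite[Theorem~2.10 and Proposition~3.7]{LN} obtain uniqueness and quadratic growth. They assume that no feasible system of centers produces a tie, which fixes the clustering in advance.

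These results leave open whether a typical instance is stable and, if so, how much error it tolerates. We answer both questions in the smoothed model of Spielman and Teng~\cite{ST}: $m$ arbitrary points of the unit ball of $\R^n$ receive independent Gaussian noise of standard deviation $\sigma$. Let $\V(a)$ be the optimal value at the data $a$, and let $\Gamma(a)$ be the difference in cost between the second best and the best partition. Our main result, Theorem~\ref{thm:isolation}, states that for every strictly convex Minkowski function,
\[
\PP\{\Gamma(a)\le\theta\,\V(a)\}\le K\theta\qquad\text{for all }\theta>0.
\]
The constant $K$ is explicit and does not depend on the number of facilities. It is polynomial in $m$, $n$, and $1/\sigma$ for every $\ell_p$ norm with $1<p<\infty$, and it is $O(nm^{12}/\sigma)$ in the Euclidean case. From this we derive Theorem~\ref{thm:stability}. For the Euclidean norm, for example, it gives with probability at least $1-\varepsilon$ the bound
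\[
d_H\big(S(a),S(b)\big)\le\Lambda\|a-b\|\qquad\text{whenever }\|a-b\|\le1/\Lambda
\]
on the Hausdorff distance between global solution sets. Here $\Lambda$ is polynomial in $m$, $n$, $1/\sigma$, and $1/\varepsilon$, and $b$ may be chosen after the noise is revealed. To our knowledge these results, including almost everywhere uniqueness of the optimal clustering, are new even in the Euclidean plane.

The closest earlier statements are the isolation lemma of Mulmuley, Vazirani, and Vazirani~\cite{MVV} and the winner gap bound of Beier and V\"ocking~\cite{BV}. Both concern linear objectives with independent coefficients. The costs of our exponentially many partitions are nonlinear functions of the same points, and Example~\ref{ex:linf} shows that isolation fails for some norms. The smoothed analysis in~\cite{AMR} concerns the steps of the $k$-means heuristic. Work on perturbation resilient clustering, such as~\cite{ABS}, takes a much stronger stability property as a hypothesis.

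Our proof shrinks each cluster toward its facility. This defines one map of the data space for each partition, and every such map almost preserves the Gaussian measure. We show that the regions where different partitions are nearly optimal have disjoint images, so the expected number of nearly optimal partitions is close to one. Several ingredients have classical models. Moving toward a nearest point to make it unique goes back to Stechkin~\cite{Stechkin}; volume comparison under contraction is the idea behind the measure contraction property~\cite{Ohta}; and Claim~\ref{cl:arrow} below is a quantitative relative of the noncrossing of transport rays~\cite{CFM}.

Section~\ref{sec2} contains the auxiliary results and the model. Section~\ref{sec3} proves the disjointness property, and Section~\ref{sec4} deduces the isolation theorem. Section~\ref{sec5} treats the global solution mapping and an algorithmic consequence. Section~\ref{sec6} lists the remaining questions.

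We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of the absolute values of all coordinates, and $\|z\wedge w\|$ for the area of the parallelogram spanned by $z$ and $w$. Distances between points and sets are Euclidean unless stated otherwise. The symbol $c(q)$ denotes a constant depending only on $q$.

\section{Auxiliary results and problem settings}\label{sec2}

\subsection{Auxiliary results}

Let $n\ge2$, let $F\subset\R^n$ be compact and convex with $0\in\operatorname{int}(F)$, and let
\[
\rho(z)=\inf\{t\ge0\mid z\in tF\}
\]
be its Minkowski function. It is positively homogeneous and subadditive, and it is a norm exactly when $F$ is \emph{symmetric}, that is, $F=-F$. Multiplying $\rho$ by a constant changes no solution, so we assume that
\begin{equation}\label{eq:kappa}
\|z\|/\kappa\le\rho(z)\le\|z\|\qquad(z\in\R^n)
\end{equation}
for some $\kappa\ge1$. Then $\rho$ is $1$-Lipschitz. Every $v$ in the polar set $F^\circ$ satisfies $\langle v,\cdot\rangle\le\rho$ and $\|v\|\le1$. For $z\ne0$ put $\hat z=z/\rho(z)$. The defect in the triangle inequality is
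\[
D(z,w)=\rho(z)+\rho(w)-\rho(z+w)\ge0.
\]
For $0\le\lambda\le\mu$ we have $\rho(\lambda z+\mu w)\le\lambda\rho(z+w)+(\mu-\lambda)\rho(w)$. Since $D$ is symmetric, it follows that
\begin{equation}\label{eq:scale}
D(\lambda z,\mu w)\ge\min\{\lambda,\mu\}\,D(z,w)\qquad(\lambda,\mu\ge0).
\end{equation}

\begin{definition}
A function $\omega:(0,1]\to(0,\infty)$ is a \emph{modulus} of $F$ if $\omega(t)\le t/\kappa$ and
\[
D(z,u)\ge\omega(t)\quad\text{whenever }\rho(u)=1,\ \rho(z)\le1,\ \|z-\rho(z)u\|\ge t.
\]
For $q\ge2$, the set $F$ is \emph{$q$-convex} if the constant $\kappa$ in~\eqref{eq:kappa} also satisfies
\[
D(u,w)\ge\big(\|u-w\|/\kappa\big)^q\quad\text{whenever }\rho(u)=\rho(w)=1.
\]
\end{definition}

Every strictly convex $F$ has a modulus, by~\eqref{eq:scale} and compactness. The Euclidean ball is $2$-convex with $\kappa=2$. For $1<p<\infty$, the rescaled $\ell_p$ ball is $\max\{2,p\}$-convex with $\kappa=O_p(\sqrt n)$; see~\cite{Hanner}. Every body with $C^2$ boundary of positive curvature is $2$-convex for some $\kappa$.

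\begin{lemma}\label{lem:mod}
\begin{enumerate}[\rm(i)]
\item Let $\omega$ be a modulus of $F$, $\rho(u)=1$, $\rho(z)\le R$, and $0<\lambda\le R$. If $D(z,\lambda u)<\lambda\omega(t)$, then $\|z-\rho(z)u\|<tR$.
\item Let $F$ be $q$-convex, $R\ge1$, and $0<\rho(z),\rho(w)\le R$. Then
\[
\min\{\rho(z),\rho(w)\}\,\|\hat z-\hat w\|\le\kappa R\,D(z,w)^{1/q},\qquad
\|z\wedge w\|\le\kappa^2R^2D(z,w)^{1/q}.
\]
In particular, $\omega(t)=(t/\kappa)^q$ is a modulus of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:scale}, $D(z,\lambda u)\ge\lambda D(z/R,u)$, which gives (i). In (ii), let $\mu$ be the minimum. Then $D(z,w)\ge\mu(\|\hat z-\hat w\|/\kappa)^q$, and the first inequality follows from $\mu^{1-1/q}\le R$. The second follows from $z\wedge w=\rho(z)\rho(w)\,(\hat z-\hat w)\wedge\hat w$. The last assertion is the first inequality with $R=1$ and $w=u$.
\end{proof}

For a function $\phi$ and a unit vector $e$, put
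\[
\Delta_r^e\phi(a)=\phi(a+re)+\phi(a-re)-2\phi(a).
\]

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a Gaussian vector in $\R^n$ with covariance $\sigma^2\mathrm{Id}$.
\begin{enumerate}[\rm(i)]
\item If $\phi:\R^n\to\R$ is convex and $1$-Lipschitz, then $\EE\,\Delta_r^e\phi(\xi)\le r^2/\sigma$.
\item The probability that $\xi$ is within distance $d$ of a given line is at most $d/\sigma$.
\item If a finite set of at least two points lies within distance $d$ of a line, then it lies within distance $2d$ of the line through some two of its points.
\end{enumerate}
\end{lemma}

\begin{proof}
A one-dimensional Gaussian density of variance $\sigma^2$ is at most $1/(2\sigma)$. This gives (ii), as $n\ge2$. On a line parallel to $e$, the second derivative of $\phi$ is a measure $\nu\ge0$ of mass at most $2$, and
\begin{equation}\label{eq:second}
\Delta_r^e\phi(t)=\int\big(r-|t-\tau|\big)_+\,d\nu(\tau).
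\end{equation}
The integral of this expression over $t$ is at most $2r^2$, which gives (i). For (iii), take two points whose projections onto the line are extreme.
\end{proof}

\subsection{Generalized multi-source Weber problems}

Let $1\le k<m$, $I=\{1,\dots,m\}$, and $a=(a^1,\dots,a^m)\in\R^{nm}$. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{nk}}\Big\{f(x,a)=\sum_{i\in I}\min_{1\le j\le k}\rho(x^j-a^i)\Big\},
\end{equation}
with optimal value $\V(a)$ and global solution set $S(a)$. For nonempty $C\subset I$, let
\[
\V_C(a)=\min_{x\in\R^n}\sum_{i\in C}\rho(x-a^i).
\]
The minimizers are the \emph{Weber points} of $C$. The lexicographically smallest one is the \emph{center} $x_C(a)$. The map $x_C$ is Borel measurable and commutes with translations and positive dilations of the data.

A \emph{partition} always means an unordered partition $P$ of $I$ into exactly $k$ nonempty blocks. Its cost $\V_P=\sum_{C\in P}\V_C$ is convex, and
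\begin{equation}\label{eq:lip}
\V=\min_P\V_P,\qquad|\V_P(a)-\V_P(b)|\le\sum_{i\in I}\|a^i-b^i\|;
\end{equation}
compare \cite[Theorem~3.3]{HLNY}.

\begin{remark}\label{rem:S}
If the data points are pairwise distinct, then $S(a)$ consists of the lists, in any order, of Weber points of the blocks of an optimal partition. Indeed, a nearest center assignment for $x\in S(a)$ uses all $k$ centers. Otherwise an unused center could be moved to a data point with positive cost.
\end{remark}

\begin{definition}
List the numbers $\V_P(a)$ in nondecreasing order, with multiplicity. The \emph{gap} $\Gamma(a)$ is the second number minus the first. For $k=1$ put $\Gamma(a)=+\infty$.
\end{definition}

\begin{definition}
A \emph{multiplier} of $C$ at $a$ is a family $(v^i)_{i\in C}$ in $F^\circ$ such that $\sum_{i\in C}v^i=0$ and $\langle v^i,x_C(a)-a^i\rangle=\rho(x_C(a)-a^i)$ for all $i\in C$.
\end{definition}

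Multipliers exist by Fermat's rule and the subdifferential sum rule. Summing the inequalities $\rho(x-b^i)\ge\langle v^i,x-b^i\rangle$ gives
\begin{equation}\label{eq:subgrad}
\V_C(b)\ge\V_C(a)-\sum_{i\in C}\langle v^i,b^i-a^i\rangle\qquad(b\in\R^{nm}).
\end{equation}

All probabilities below refer to the model
\begin{equation}\label{eq:model}
a=\bar a+\sigma G,\qquad\|\bar a^i\|\le1\ \ (i\in I),\qquad0<\sigma\le1,
\end{equation}
where $G$ is a standard Gaussian vector in $\R^{nm}$. The points $\bar a^i$ are arbitrary and may coincide. We put $L=\sum_i\|a^i\|$. Placing all centers at the origin shows that
\begin{equation}\label{eq:L}
\V_P(a)\le L\le m+\sqrt m\,\|G\|\qquad\text{for every }P.
\end{equation}

\section{Contractions of nearly optimal partitions}\label{sec3}

In this section $F$ is strictly convex with modulus $\omega$, and $k\ge2$. Put
\begin{equation}\label{eq:const}
\beta=\frac1{16\kappa m^2},\qquad\beta_0=\frac{\beta}{4\kappa^2},\qquad\eta_0=\frac{\omega(\beta/2)}4\le\frac\beta{8\kappa}.
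\end{equation}
Fix $\eta\in(0,\eta_0]$ and $s\in(0,1]$, and put
\begin{equation}\label{eq:alpha}
\alpha=\frac{\beta_0\,\omega(\eta)}4\le\frac{\beta_0\eta}{4\kappa},\qquad\theta=\alpha s.
\end{equation}
A partition $P$ is \emph{$\theta$-optimal} at $a$ if $\V(a)>0$ and $\V_P(a)\le(1+\theta)\V(a)$.

\begin{definition}
The \emph{contraction} $T_P:\R^{nm}\to\R^{nm}$ sends $a$ to the vector $c$ with
\[
c^i=x_C(a)+\frac{a^i-x_C(a)}{1+s}\qquad(i\in C\in P).
\]
\end{definition}

The centers may depend discontinuously on the data. The effect of $T_P$ on volume can nevertheless be computed exactly.

\begin{lemma}\label{lem:volume}
The map $T_P$ is a Borel bijection with Borel inverse, and it multiplies Lebesgue measure by $(1+s)^{-n(m-k)}$. If $c=T_P(a)$, then $x_C(c)=x_C(a)$ for all $C\in P$, and $\V_P(a)=(1+s)\V_P(c)$.
\end{lemma}

\begin{proof}
The last two assertions hold because each block undergoes a homothety about its center. For a block $C$, fix $i_0\in C$ and use the coordinates $a^{i_0}$ and $d=(a^i-a^{i_0})_{i\in C\setminus\{i_0\}}$. Then $x_C(a)=a^{i_0}+\xi(d)$ for a Borel map $\xi$, and $T_P$ acts on this block by
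\[
(a^{i_0},d)\mapsto\Big(a^{i_0}+\frac s{1+s}\,\xi(d),\ \frac d{1+s}\Big).
\]
This map is invertible. By Fubini's theorem it multiplies measure by $(1+s)^{-n(|C|-1)}$.
\end{proof}

The next notion is needed only when $F$ is not symmetric.

\begin{definition}\label{def:exc}
A set $E\subset I$, possibly empty, is \emph{flat} at $a$ if the points $a^i$, $i\in E$, lie within distance $(4\eta/\beta_0)\V(a)$ of some line. The vector $a$ is \emph{exceptional} if there are pairwise disjoint flat sets $E,E',E''$ and an index $i\in E$ such that
\begin{enumerate}[(a)]
\item each of $E\cup E'$ and $E\cup E''$ is a block of some partition whose cost at $a$ is at most $(1+16\kappa\theta)\V(a)$;
\item these two blocks have multipliers $v$ and $\tilde v$ at $a$ with $\|v^i-\tilde v^i\|>\eta$.
\end{enumerate}
\end{definition}

The following proposition is the geometric core of the paper.

\begin{proposition}\label{prop:key}
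Let $P\ne Q$ be partitions that are $\theta$-optimal at $a$ and $\tilde a$, respectively, and suppose that $T_P(a)=T_Q(\tilde a)$. Then:
\begin{enumerate}[\rm(i)]
\item $F$ is not symmetric;
\item if $\eta\le\beta_0\,\omega(\eta_0)/(4m)$, then $a$ is exceptional.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $c=T_P(a)=T_Q(\tilde a)$. Denote by $x(i)$ and $y(i)$ the centers at $c$ of the blocks of $P$ and $Q$ containing $i$. Put $z^i=x(i)-c^i$ and $w^i=y(i)-c^i$. Then
\[
a^i=c^i-sz^i,\qquad\tilde a^i=c^i-sw^i.
\]
Subadditivity gives $\V(a)\le\V(c)+s\V_P(c)$. Together with $(1+s)\V_P(c)\le(1+\theta)\V(a)$, this yields $(1-\theta s)\V_P(c)\le(1+\theta)\V(c)$. Hence $0<\V_P(c)\le2\V(c)$.

The hypotheses and conclusions are invariant under dilation of the data, so we assume that $\V(c)=1/(8\kappa)$. Since $\theta\le s\le1$, we obtain
\begin{equation}\label{eq:norm}
\frac1{8\kappa}\le\V(a)\le\V_P(a)\le\frac1{2\kappa},\qquad\V_P(a)\le\V(a)+\theta,\qquad\V_P(c)\le\V(c)+\theta.
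\end{equation}
The same holds for $Q$ and $\tilde a$. Also $\|z^i\|,\|w^i\|\le1/4$. By~\eqref{eq:norm},
\begin{equation}\label{eq:budget}
\sum_{i\in I}\big(\rho(w^i)+s\rho(z^i)\big)=\V_Q(c)+s\V_P(c)\le\V_P(a)+\theta\le\V(a)+2\theta.
\end{equation}
On the other hand, $y(i)-a^i=w^i+sz^i$, so $\V(a)\le\V_Q(a)\le\sum_i\rho(w^i+sz^i)$. Comparing this with~\eqref{eq:budget}, and then exchanging the roles of $P$ and $Q$, we get
\begin{equation}\label{eq:defect}
\V_Q(a)\le\V(a)+2\theta,\qquad D(w^i,sz^i)\le2\theta,\qquad D(z^i,sw^i)\le2\theta\quad(i\in I).
\end{equation}
Each of the next three claims also holds with $(P,a)$ and $(Q,\tilde a)$ exchanged.

\begin{claim}\label{cl:sep}
The centers $x,x'$ of two different blocks of $P$ satisfy $\|x-x'\|\ge\beta$.
\end{claim}

Indeed, some $i$ has $\rho(x(i)-a^i)\ge1/(8\kappa m)$. Move $x'$ to $a^i$, serve $i$ from there, and serve the remaining members of the block of $x'$ from $x$. This shows that
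\[
\V(a)\le\V_P(a)-\frac1{8\kappa m}+m\|x-x'\|.
\]
The claim follows from~\eqref{eq:norm} and $\theta\le1/(16\kappa m)$.

\medskip
Let $X$ and $Y$ be the sets of centers of $P$ and $Q$. We regard them as disjoint sets of $k$ vertices each, even if some positions coincide. For $x\in X$ and $y\in Y$, write
\[
x\to y\quad\text{if}\quad\rho(y-x)<\rho(y'-x)\ \text{ for all }y'\in Y\setminus\{y\},
\]
and define $y\to x$ by exchanging the roles. At most one arrow leaves each vertex. Call $x$ and $y$ \emph{close} if $\|x-y\|<\beta/(2\kappa)$. By Claim~\ref{cl:sep} and~\eqref{eq:kappa}, close vertices satisfy both $x\to y$ and $y\to x$.

\begin{claim}\label{cl:arrow}
If $\rho(z^i)\le\rho(w^i)$, then $x(i)\to y(i)$. If, in addition, $x(i)$ and $y(i)$ are not close, then $w^i\neq0$ and $\|z^i-\rho(z^i)\hat w^i\|\le\eta$.
\end{claim}

We drop the index from $x,y,z,w$ and may assume that $x$ and $y$ are not close. Then $\beta/(2\kappa)\le\|w-z\|\le2\kappa\rho(w)$, so $\rho(w)\ge\beta_0$. Put
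\[
R=\rho(z)+s\rho(w)\in[s\beta_0,1/2],\qquad p=c^i+\rho(z)\hat w=\tilde a^i+R\hat w.
\]
By~\eqref{eq:defect} and~\eqref{eq:alpha}, $D(z,sw)\le2\theta<s\rho(w)\omega(\eta)$. Lemma~\ref{lem:mod}(i) gives
\begin{equation}\label{eq:xp}
\|x-p\|=\|z-\rho(z)\hat w\|<\eta R,
\end{equation}
which proves the second assertion.

Take $y'\in Y\setminus\{y\}$, and put $h=y'-p$ and $d=\rho(h)-\rho(y-p)$. The point $p$ lies on the segment $[\tilde a^i,y]$. Serving $\tilde a^i$ from $y'$ instead of $y$ saves at most $\theta$, so $\rho(h+R\hat w)\ge R+\rho(y-p)-\theta$. In other words,
\[
0\le D(h,R\hat w)\le d+\theta.
\]
Suppose that $d+\theta<R\,\omega(\beta/2)$. Then $|d|\le\beta/(2\kappa)$ and $\rho(h)\le1$. Lemma~\ref{lem:mod}(i), with radius $1$, gives $\|h-\rho(h)\hat w\|<\beta/2$. Hence
\[
\|y'-y\|=\|h-\rho(h)\hat w+d\hat w\|<\beta/2+\kappa|d|\le\beta,
\]
contrary to Claim~\ref{cl:sep}. Therefore $d\ge4R\eta_0-\theta$. By~\eqref{eq:xp} and~\eqref{eq:alpha},
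\[
\rho(y'-x)-\rho(y-x)\ge d-2\eta R\ge2R\eta_0-\theta>0.
\]
Thus $x\to y$.

\begin{claim}\label{cl:onto}
For every $y\in Y$ there is $x\in X$ with $x\to y$.
\end{claim}

Let $C$ be the block of $y$. By Claim~\ref{cl:arrow}, we may assume that $\rho(w^i)<\rho(z^i)$ for all $i\in C$. Then $y\to x(i)$ for all $i\in C$, so all these $x(i)$ equal one vertex $x$. It suffices to show that $x$ and $y$ are close. Suppose they are not.

Serve the data $a$ according to $Q$, with $y$ replaced by $y^*=y-s(x-y)$. For $i\in C$ we have $y^*-a^i=(1+s)w^i$. Therefore
\[
\V(a)\le\sum_{i\in I}\big(\rho(w^i)+s\rho(z^i)\big)-s\sum_{i\in C}\big(\rho(z^i)-\rho(w^i)\big).
\]
By~\eqref{eq:budget}, $0<\rho(z^i)-\rho(w^i)\le2\alpha$ for $i\in C$. Claim~\ref{cl:arrow} gives $\|w^i-\rho(w^i)\hat z^i\|\le\eta$. Hence
\[
\|x-y\|=\|z^i-w^i\|\le2\kappa\alpha+\eta\le2\eta<\beta/(2\kappa),
\]
a contradiction. This proves Claim~\ref{cl:onto}.

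\medskip
\textbf{Proof of (i).} Since $|X|=|Y|$, Claim~\ref{cl:onto} shows that exactly one arrow enters and exactly one arrow leaves each vertex. The vertices therefore split into directed cycles. By Claim~\ref{cl:arrow}, $x(i)$ and $y(i)$ are consecutive on a cycle for every $i$. If all cycles had length two, then $P=Q$. So there is a cycle
\[
p_1\to p_2\to\dots\to p_{2\ell}\to p_1,\qquad\ell\ge2,
\]
with $p_j\in Y$ for odd $j$. Indices are taken modulo $2\ell$. Put $e_j=p_{j+1}-p_j$. Since $p_{j+1}\to p_{j+2}$ and $p_{j+2}\ne p_j$,
\begin{equation}\label{eq:descent}
\rho(e_{j+1})<\rho(-e_j)\qquad\text{for all }j.
\end{equation}
If $F$ were symmetric, the numbers $\rho(e_j)$ would decrease strictly around the cycle. This proves (i).

\medskip
\textbf{Proof of (ii).} Consecutive vertices of this cycle are not close, because $p_{j+1}\not\to p_j$. Thus $\|e_j\|\ge\beta/(2\kappa)$ and $\rho(e_j)\ge2\beta_0$. Let
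\[
E_j=\big\{i\in I\mid\{x(i),y(i)\}=\{p_j,p_{j+1}\}\big\}.
\]
These sets are pairwise disjoint, the block of $p_j$ is $E_{j-1}\cup E_j$, and $\|e_j\|\le1/2$ if $E_j\ne\emptyset$. For $i\in E_j$, Claim~\ref{cl:arrow} first shows that $\rho(p_j-c^i)<\rho(p_{j+1}-c^i)$, and then that
\begin{equation}\label{eq:edge}
\|e_j-t_i(p_{j+1}-c^i)\|\le\eta\qquad\text{for some }t_i\in(0,1].
\end{equation}
Here $t_i\ge4(\|e_j\|-\eta)\ge\beta/\kappa$. So $c^i$ is within $\kappa\eta/\beta$ of the line through $p_j$ and $p_{j+1}$. That line contains $x(i)$, so $a^i$ is within $2\kappa\eta/\beta\le(4\eta/\beta_0)\V(a)$ of it. Hence every $E_j$ is flat at $a$.

Suppose that $a$ is not exceptional. We show that the cycle is almost contained in a line, which will contradict~\eqref{eq:descent}. Choose multipliers at $a$ for all blocks of $P$ and of $Q$, and call them $(v^i)_{i\in I}$ and $(\tilde v^i)_{i\in I}$. By~\eqref{eq:norm} and~\eqref{eq:defect}, both partitions cost at most $(1+16\kappa\theta)\V(a)$ at $a$. Hence $\|v^i-\tilde v^i\|\le\eta$ for all $i\in\bigcup_jE_j$.

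Put $h_j=\sum_{i\in E_j}v^i$. For even $j$ we have $h_{j-1}+h_j=0$. For odd $j$ we have $\|h_{j-1}+h_j\|\le\eta\,|E_{j-1}\cup E_j|$. Adding these relations along the cycle gives
\[
\|h_j-h_l\|\le m\eta\qquad\text{for all odd }j,l.
\]
If $j$ is odd and $i\in E_j$, then $p_{j+1}-c^i=z^i$ and $\langle v^i,z^i\rangle=\rho(z^i)$. So~\eqref{eq:edge} yields $\langle v^i,e_j\rangle\ge\rho(e_j)-2\eta$. Consequently, for odd $j,l$ with $E_j\neq\emptyset$,
\begin{equation}\label{eq:support}
|E_l|\,\rho(e_j)\ge\langle h_l,e_j\rangle\ge|E_j|\,\rho(e_j)-3m\eta.
\end{equation}
Since $3m\eta<\rho(e_j)$, all sets $E_j$ with odd $j$ have the same cardinality $\nu$. If $\nu=0$, then $p_2$ and $p_3$ both equal $x_{E_2}(c)$, although $e_2\ne0$. Hence $\nu\ge1$.

For odd $j$, the inequality $\nu\rho(e_j+e_1)\ge\langle h_1,e_j+e_1\rangle$ and~\eqref{eq:support} give
\[
D(e_j,e_1)\le6m\eta<\rho(e_1)\,\omega(\eta_0).
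\]
By Lemma~\ref{lem:mod}(i), $\|e_j-\rho(e_j)\hat e_1\|<\eta_0$. Put $u=-e_1/\rho(-e_1)$. For each odd $j$ there is then $\tau_j\ge0$ with $\|e_j+\tau_ju\|<\eta_0$.

Choose $v\in F^\circ$ with $\langle v,u\rangle=1$. Since $\sum_je_j=0$, some odd $j$ satisfies $\langle v,e_j+e_{j+1}\rangle\ge0$. For this $j$, by~\eqref{eq:descent},
\[
\tau_j-\eta_0\le\langle v,-e_j\rangle\le\langle v,e_{j+1}\rangle\le\rho(e_{j+1})<\rho(-e_j)\le\tau_j+\eta_0.
\]
Thus $\rho(e_{j+1})\le1$, $|\rho(e_{j+1})-\tau_j|\le\eta_0$, and
\[
D(e_{j+1},u)\le\rho(e_{j+1})-\langle v,e_{j+1}\rangle\le2\eta_0<\omega(\beta/2).
\]
Lemma~\ref{lem:mod}(i) gives $\|e_{j+1}-\rho(e_{j+1})u\|<\beta/2$. Therefore
\[
\|p_{j+2}-p_j\|=\|e_j+e_{j+1}\|<\beta/2+\kappa\eta_0+\eta_0<\beta.
\]
This contradicts Claim~\ref{cl:sep}, so $a$ is exceptional.
\end{proof}

\section{Stability analysis of optimal partitions}\label{sec4}

We keep the assumptions and notation of Section~\ref{sec3}, and now choose
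\begin{equation}\label{eq:eta}
\eta=\eta_0\quad\text{if $F$ is symmetric},\qquad\eta=\frac{\sigma\beta_0\,\omega(\eta_0)}{24m^2n}\quad\text{otherwise}.
\end{equation}
Exceptional data involve only flat sets, and the expected number of flat sets is polynomial. This allows a union bound.

\begin{lemma}\label{lem:exc}
If $F$ is not symmetric, the exceptional vectors are contained in a Borel set $\mathcal E$ with
\[
\PP(\mathcal E)\le\frac{1728\,\kappa n^3m^8}{\sigma\eta^2}\,\theta.
\]
\end{lemma}

\begin{proof}
Fix $i$ and pairwise disjoint sets $E,E',E''$ with $i\in E$, such that each of $C=E\cup E'$ and $C'=E\cup E''$ is a block of some partition. Put
\[
U_C=\min_{P\ni C}\V_P,\qquad U_{C'}=\min_{P\ni C'}\V_P,\qquad M=\max\{U_C,U_{C'}\}.
\]
The differences $U_C-\V_C$ and $U_{C'}-\V_{C'}$ do not depend on $a^i$. So $M$ is convex and $1$-Lipschitz in $a^i$. Let $L_i=\sum_{l\ne i}\|a^l\|$. Placing centers at $a^i$ and at $0$ shows that $\V(a)\le L_i$. Put $g=16\kappa\theta L_i$ and $r=2g\sqrt n/\eta$. These numbers do not depend on $a^i$ and are almost surely positive.

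Suppose that $i,E,E',E''$ witness that $a$ is exceptional. Then
\begin{equation}\label{eq:flat}
\text{each of }E\setminus\{i\},\ E',\ E''\text{ has its points within }(4\eta/\beta_0)L_i\text{ of a line}.
\end{equation}
Also $|U_C(a)-U_{C'}(a)|\le g$, and $\langle\tilde v^i-v^i,e\rangle\ge\eta/\sqrt n$ for some signed coordinate vector $e$ of the variable $a^i$. By~\eqref{eq:subgrad},
\[
M(a+re)+M(a-re)\ge U_C(a)+U_{C'}(a)+r\langle\tilde v^i-v^i,e\rangle\ge2M(a)+g.
\]
Let $\mathcal E$ be the union, over all choices of $i,E,E',E''$, of the events that~\eqref{eq:flat} holds and $\Delta_r^eM(a)\ge g$ for one of the $n$ coordinate directions of $a^i$.

Condition on all points other than $a^i$; this determines~\eqref{eq:flat}. By Lemma~\ref{lem:gauss}(i) and Markov's inequality, the second requirement has conditional probability at most
\[
\frac{nr^2}{\sigma g}=\frac{64\kappa n^2\theta L_i}{\sigma\eta^2}.
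\]
If $N_i$ is the number of triples satisfying~\eqref{eq:flat}, we obtain
\begin{equation}\label{eq:union}
\PP(\mathcal E)\le\frac{64\kappa n^2\theta}{\sigma\eta^2}\sum_{i\in I}\EE[L_iN_i].
\end{equation}

Put $L_0=3mn$, so that $(4\eta/\beta_0)L_0\le\sigma/(2m)$. By Lemma~\ref{lem:gauss}(ii) and (iii), the expected number of subsets of $I$ whose points lie within $\sigma/(2m)$ of a line is at most
\[
1+m+\binom m2\Big(1+\frac1m\Big)^{m-2}\le2m^2.
\]
Disjoint subsets involve independent points. Hence $\EE[L_iN_i\mathbf 1_{L\le L_0}]\le8m^6L_0$.

For the remaining part, use $N_i\le4^m$ and $L\mathbf 1_{L>L_0}\le L_0\exp(L-L_0)$. By~\eqref{eq:L}, $L\le2m+\|G\|^2/4$. Since $n\geq 2$,
\[
\EE[L_iN_i\mathbf 1_{L>L_0}]\le L_0\,4^m\,2^{nm/2}\exp(2m-3mn)\le L_0.
\]
Thus $\EE[L_iN_i]\le27m^7n$, and~\eqref{eq:union} gives the result.
\end{proof}

We can now prove the isolation theorem.

\begin{theorem}\label{thm:isolation}
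Let $F$ be strictly convex, let $1<k<m$, and let $a$ follow the model~\eqref{eq:model}. Then
\[
\PP\{\Gamma(a)\le\theta\,\V(a)\}\le K\theta\qquad\text{for all }\theta>0,
\]
where, with $\alpha$ and $\eta$ given by \eqref{eq:const}, \eqref{eq:alpha}, and~\eqref{eq:eta},
\[
K=\frac{10\,\kappa nm^{3/2}}{\sigma\alpha}+
\begin{cases}0&\text{if $F$ is symmetric},\\[2pt]
3456\,\kappa n^3m^8/(\sigma\eta^2)&\text{otherwise}.\end{cases}
\]
If $F$ is $q$-convex, one can take $K\le(\kappa mn/\sigma)^{c(q)}$. For the Euclidean norm, $K=O(nm^{23/2}/\sigma)$.
\end{theorem}

\begin{proof}
If $\theta>\alpha$, then $K\theta>1$. Otherwise put $s=\theta/\alpha$. Let $\mathcal E$ be the set in Lemma~\ref{lem:exc}, or the empty set if $F$ is symmetric. Let $B=\{a\mid\Gamma(a)\le\theta\V(a)\}$.

At each $a$, rank the partitions by cost, breaking ties by a fixed order. Let $A_P$ be the set of $a\notin\mathcal E$ with $\V(a)>0$ such that either $P$ is first, or $P$ is second and $a\in B$. Then $P$ is $\theta$-optimal on the Borel set $A_P$, and
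\begin{equation}\label{eq:count}
\sum_P\mathbf 1_{A_P}=(1+\mathbf 1_B)(1-\mathbf 1_{\mathcal E})\qquad\text{almost surely}.
\end{equation}
By Proposition~\ref{prop:key}, the sets $T_P(A_P)$ are pairwise disjoint.

Let $\varphi$ be the density of $a$, and put $d=\|T_P(a)-a\|/\sigma$. By~\eqref{eq:kappa} and~\eqref{eq:L}, $d\le s\kappa L/\sigma$. Since $\min\{1,d^2/2\}\le d$,
\[
(1+s)^{-n(m-k)}\,\frac{\varphi(T_P(a))}{\varphi(a)}\ge\exp\big(-snm-d\|G\|-d^2/2\big)\ge1-W,
\]
where $W=snm+s\kappa L(\|G\|+1)/\sigma$ does not depend on $P$. By~\eqref{eq:L} and the Cauchy--Schwarz inequality,
\[
\EE\big[L(\|G\|+1)\big]\le2m\sqrt n\cdot2\sqrt{nm},\qquad\text{so}\qquad\EE W\le\frac{5s\kappa nm^{3/2}}\sigma.
\]
Now Lemma~\ref{lem:volume} and~\eqref{eq:count} give
\[
1\ge\sum_P\PP\big(T_P(A_P)\big)\ge\sum_P\EE\big[\mathbf 1_{A_P}(1-W)\big]\ge1+\PP(B)-2\PP(\mathcal E)-2\EE W.
\]
Hence $\PP(B)\le2\PP(\mathcal E)+2\EE W\le K\theta$.

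The last two assertions follow by taking $\omega(t)=(t/\kappa)^q$. In the Euclidean case $\kappa=q=2$, and $\alpha$ is a constant multiple of $m^{-10}$.
\end{proof}

\begin{corollary}\label{cor:generic}
Let $F$ be strictly convex. There is an open set $\Omega\subset\R^{nm}$, whose complement has measure zero, on which the optimal partition is unique and locally constant. If $F$ is also symmetric, then $S$ is both upper and lower semicontinuous at every point of $\Omega$.
\end{corollary}

\begin{proof}
Let $\Omega$ consist of the $a$ with $\Gamma(a)>0$ whose points are pairwise distinct, no three being collinear. By~\eqref{eq:lip}, $\Omega$ is open and the optimal partition is locally constant on it. Its complement is null by Theorem~\ref{thm:isolation} with $\theta\downarrow0$.

On $\Omega$, a block with at least three points has a unique Weber point by \cite[Lemma~5.6]{HLNY}. This point is continuous in the data, because the Weber point mapping is locally bounded and has closed graph. A singleton is its own Weber point. For a strictly convex norm, the Weber points of a pair form the segment joining the pair. Remark~\ref{rem:S} now gives the continuity of $S$.
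\end{proof}

\begin{remark}
The order in $\theta$ is optimal whenever $1<k<m$. Choose two data vectors with different unique optimal partitions, for instance by forming $k$ tight groups in two ways. After a small change, the data points stay pairwise distinct along the segment joining the two vectors. So $\V$ is bounded away from zero near this segment. Every nearby translate of the segment contains a zero of the Lipschitz function $\Gamma$. By Fubini's theorem, $\PP\{\Gamma\le\theta\V\}$ is at least a positive multiple of $\theta$ for small $\theta$.
\end{remark}

Without strict convexity, two partitions can be optimal on a whole open set.

\begin{example}\label{ex:linf}
Let $\rho$ be the $\ell_\infty$ norm on $\R^4\times\R^2$, $m=8$, $k=2$, and $h=1.9$. Let $e_1,\dots,e_4$ be the standard basis of $\R^4$, let $u_1=-u_3=(h,0)$ and $u_2=-u_4=(0,h)$, and take the four pairs
\[
a^{\pm j}=(\pm e_j,u_j),\qquad j=1,\dots,4.
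\]
All $\rho$-distances between these points are at least $h$. Call two points \emph{opposite} if they belong to pairs $1$ and $3$, or to pairs $2$ and $4$. Opposite points have $\rho$-distance $2h$.

The cost of a block is at least half the length of any closed tour through it. So a partition without singletons that puts two opposite points together costs at least $9h/2>8$. A block of seven points contains three disjoint couples of opposite points and costs at least $6h>8$. Only two partitions remain. They group the pairs as $\{1,2\},\{3,4\}$ and as $\{1,4\},\{2,3\}$.

Let $b$ be close to $a$, and let $\{j,l\}$ be one of these groups. Since $h/2<1$, the center $(0,(u_j+u_l)/2)$ attains the lower bound $\rho(b^j-b^{-j})+\rho(b^l-b^{-l})$ for this block. Both partitions therefore cost $\sum_j\rho(b^j-b^{-j})$, which is close to $8$. Hence $\Gamma$ vanishes on a neighborhood of $a$.
\end{example}

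\section{Stability analysis of global solution mappings}\label{sec5}

In this section $1\le k<m$. Where the gap is positive, $\V$ is locally convex. The next lemma uses this to obtain a quantitative form of Alexandrov's second order estimate, by the standard maximal function argument.

\begin{lemma}\label{lem:alex}
Let $0<r\le\sigma$ and $H>0$. Outside an event of probability at most $24nm/(Hr)$, the inequality $\Gamma(a)>4r$ implies that
\begin{equation}\label{eq:alex}
\V(a)+\V(b)-2\V\Big(\frac{a+b}2\Big)\le H\|b-a\|_1^2\qquad\text{whenever }\|b-a\|_1\le r.
\end{equation}
\end{lemma}

\begin{proof}
If $\Gamma(a)>4r$, then by~\eqref{eq:lip}, $\V$ agrees with one convex function $\V_P$ on the $\|\cdot\|_1$-ball of radius $2r$ about $a$.

Fix a coordinate direction $e$ of $\R^{nm}$ and condition on the other coordinates. Divide the resulting line into intervals $J$ of length $r$. If $J$ contains a point with $\Gamma>4r$, then $\V$ is convex on the concentric open interval of length $3r$. Its second derivative there is a measure $\nu$ of mass at most $2$. By~\eqref{eq:second}, if $t\in J$, $0<h\le r$, and $\Delta_h^e\V(t)>Hh^2$, then $\nu\big((t-h,t+h)\big)>Hh$. By the Hardy--Littlewood maximal inequality, such points $t$ form a set of length at most $12/H$.

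The Gaussian density on the line has total variation at most $1/\sigma$. So its suprema over the intervals $J$ sum to at most $1/r+1/\sigma\le2/r$. Sum over $J$ and over $e$. Outside an event of the stated probability, $\Gamma(a)>4r$ then implies that $\Delta_h^e\V(a)\le Hh^2$ for all coordinate directions $e$ and all $0<h\le r$.

For such $a$, let $p$ be a subgradient of $\V_P$ at $a$, and put $\psi(z)=\V_P(a+z)-\V_P(a)-\langle p,z\rangle$. This function is convex and nonnegative, and $\psi(\pm he)\le Hh^2$ for $0<h\le r$. Convexity gives $\psi(z)\le H\|z\|_1^2$ for $\|z\|_1\le r$. With $z=b-a$, the left side of~\eqref{eq:alex} equals $\psi(z)-2\psi(z/2)\le\psi(z)$.
\end{proof}

The second main theorem covers errors in the data and errors in the optimization together. It requires no differentiability of $\rho$.

\begin{theorem}\label{thm:stability}
Let $F$ be $q$-convex, let $0<\varepsilon<1$, and let $a$ follow the model~\eqref{eq:model}. There is a number
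\[
\Lambda\le\Big(\frac{\kappa mn}{\sigma\varepsilon}\Big)^{c(q)}
\]
such that, with probability at least $1-\varepsilon$, the optimal partition $P$ at $a$ is unique and the following holds. Let $b\in\R^{nm}$ and $y\in\R^{nk}$ be any vectors such that
\[
\delta=\|b-a\|\quad\text{and}\quad\tau=f(y,b)-\V(b)\quad\text{satisfy}\quad\delta+\tau\le1/\Lambda.
\]
\begin{enumerate}[\rm(i)]
\item The components of $y$ can be labeled $y^C$, $C\in P$, so that $y^C$ is the unique $\rho$-nearest component for every $b^i$ with $i\in C$.
\item For every $C\in P$ with $|C|\ne2$, one has $\|y^C-x_C(a)\|\le\Lambda(\tau+\delta^2)^{1/q}$.
\item If $F$ is symmetric, then
\[
\operatorname{dist}\big(y,S(a)\big)\le\Lambda(\tau+\delta^2)^{1/q}\qquad\text{and}\qquad d_H\big(S(a),S(b)\big)\le\Lambda\,\delta^{2/q}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be the constant of Theorem~\ref{thm:isolation}, with $K=1$ if $k=1$. Put
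\[
\gamma=\frac{\varepsilon\sigma}{8m^3},\qquad R=1+\frac{8m\sqrt n}\varepsilon,\qquad r=\frac{\varepsilon\gamma}{16\kappa K},\qquad H=\frac{96nm}{\varepsilon r}.
\]
Each of the following statements fails with probability at most $\varepsilon/4$.
\begin{enumerate}[(a)]
\item The data points are pairwise at least $\gamma$ apart, and no line is within distance $\gamma$ of three of them (Lemma~\ref{lem:gauss}(ii) and (iii)).
\item $L\le R-1$ (Markov's inequality and~\eqref{eq:L}).
\item $\Gamma(a)>\varepsilon\V(a)/(4K)$ (Theorem~\ref{thm:isolation}).
\item The implication in Lemma~\ref{lem:alex} holds.
\end{enumerate}
Assume all four. In every assignment, two data points share a center. By (a), their costs sum to at least $\gamma/\kappa$. Hence $\V(a)\ge\gamma/\kappa$, so $\Gamma(a)>4r$ and~\eqref{eq:alex} holds. We take $\Lambda>2\sqrt{nm}/r$, so that $\tau+2\sqrt{nm}\,\delta<r$. In particular, $P$ is also the unique optimal partition at $b$.

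(i) Assign each $b^i$ to any $\rho$-nearest component of $y$. At the data $a$, this assignment costs at most
\[
\V(a)+\tau+2\sqrt m\,\delta<\V(a)+r.
\]
Some point contributes at least $\gamma/(2\kappa)>r$. If a component were unused, moving it to this point would give a cost below $\V(a)$. So the assignment defines a partition into $k$ blocks, which equals $P$ because $\Gamma(a)>r$. If some $b^i$ had two nearest components, reassigning it would give a second partition with the same property, which is impossible.

(ii) For $i\in C\in P$, put $z^i=x_C(a)-a^i$ and $w^i=y^C-b^i$. Then $\rho(z^i),\rho(w^i)\le R$. Using the centers $(x_C(a)+y^C)/2$ for the data $(a+b)/2$, we get from~\eqref{eq:alex}
\[
\sum_{i\in I}D(z^i,w^i)\le\V(a)+\V(b)+\tau-2\V\Big(\frac{a+b}2\Big)\le\tau+nmH\delta^2.
\]
Let $|C|\ge3$ and $y^C\ne x_C(a)$. By (a), some $a^i$ with $i\in C$ has distance at least $\gamma$ from the line through these two points. Lemma~\ref{lem:mod}(ii) gives
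\[
\gamma\|y^C-x_C(a)\|\le\|z^i\wedge(y^C-a^i)\|\le\kappa^2R^2(\tau+nmH\delta^2)^{1/q}+\kappa R\delta.
\]
Next, $f(y,b)-\V_P(b)=\tau$, so every block satisfies
\begin{equation}\label{eq:block}
\sum_{i\in C}\rho(w^i)\le\V_C(b)+\tau.
\end{equation}
For $C=\{i\}$ this gives $\|y^C-a^i\|\le\kappa\tau+\delta$. Since $\tau,\delta\le1$ and $q\ge2$, both bounds have the form required in (ii).

(iii) Let $F$ be symmetric and $C=\{i,l\}$. Then $\V_C(b)=\rho(w^i-w^l)$, so~\eqref{eq:block} says that $D(w^i,-w^l)\le\tau$. If $w^i$ and $w^l$ are nonzero, Lemma~\ref{lem:mod}(ii) gives
\[
\operatorname{dist}\big(y^C,[b^i,b^l]\big)\le\frac{\|\rho(w^l)w^i+\rho(w^i)w^l\|}{\rho(w^i)+\rho(w^l)}\le\kappa R\,\tau^{1/q}.
\]
Otherwise the distance is zero. The Weber points of $C$ at $a$ and at $b$ form the segments $[a^i,a^l]$ and $[b^i,b^l]$, whose Hausdorff distance is at most $\delta$. Together with (ii) and Remark~\ref{rem:S}, this proves the first estimate in (iii), after multiplying $\Lambda$ by $\sqrt m$.

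By (ii) with $\tau=0$, the Weber points at $b$ of the blocks with $|C|\neq2$ are also within the required distance of those at $a$. Remark~\ref{rem:S}, applied at $a$ and at $b$, gives the second estimate. All constants used are bounded by a power of $\kappa mn/(\sigma\varepsilon)$ whose exponent depends only on $q$.
\end{proof}

\begin{remark}
For $2$-convex norms, part (iii) gives Lipschitz continuity of $S$ at $a$. With $b=a$ it gives the quadratic growth
\[
f(y,a)-\V(a)\ge\Lambda^{-2}\min\big\{1,\operatorname{dist}(y,S(a))^2\big\}\qquad(y\in\R^{nk}).
\]
Letting $\varepsilon\downarrow0$, we see that both properties hold, with some $\Lambda$, for almost every $a$.
\end{remark}

The continuous problem is usually discretized with a small loss in cost. Theorem~\ref{thm:stability}(i) shows that for noisy data the discretization preserves the optimal partition exactly. Cohen-Addad, de Mesmay, Rotenberg, and Roytman \cite[Theorem~7.1]{CMRR} solve the planar Euclidean $k$-median problem with a finite list of candidate centers in time $N^{O(\sqrt k)}$. Here $N$ is the input size, and their model allows efficient comparison of sums of square roots. In the same model we obtain the following.

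\begin{corollary}
In the Euclidean plane, under~\eqref{eq:model}, the optimal partition of the continuous problem~\eqref{eq:problem} can be found with probability at least $1-\varepsilon$ in time $(m/(\sigma\varepsilon))^{O(\sqrt k)}$, using $O(\log(m/(\sigma\varepsilon)))$ bits of each coordinate.
\end{corollary}

\begin{proof}
Work on the event in the preceding proof. Take a dyadic grid with mesh between $1/(8m\Lambda)$ and $1/(4m\Lambda)$, and round $a$ to data $b$ on this grid. Use as candidate centers the grid points in the bounding box of $b$. By (b), their number is polynomial. Euclidean Weber points lie in the convex hull of their block, so an optimal discrete solution $y$ satisfies $\delta+\tau\le1/\Lambda$. By Theorem~\ref{thm:stability}(i), it induces the optimal partition at $a$.
\end{proof}

The final example shows that blocks of two points must be excluded in Theorem~\ref{thm:stability}(ii). It also shows that symmetry is needed for the continuity statement in Corollary~\ref{cor:generic}.

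\begin{example}
Let $Z\subset(0,\pi)$ be a compact nowhere dense set of positive measure. Choose a smooth $2\pi$-periodic function $\phi\ge0$ that, on $[0,2\pi]$, is positive exactly on $(0,\pi)\setminus Z$. If $\phi$ is small in $C^2$, then
\[
\rho(z)=\|z\|\big(1+\phi(\arg z)\big),\qquad z\in\R^2,
\]
is the Minkowski function of a smooth body with positive curvature. After rescaling, this body is $2$-convex. Let $m=2$, $k=1$, and $e=a^2-a^1$.

If $\arg e\in Z$, comparison with the Euclidean norm gives $S(a)=[a^1,a^2]$. If $\arg e\in(0,\pi)\setminus Z$, then $S(a)$ is a single point. Indeed, by strict convexity a nontrivial segment of minimizers would lie on the line $a^1+\R e$. Along this line, $f(\cdot,a)$ has the nonzero slopes $-2\rho(-e)$, $\rho(e)-\rho(-e)$, and $2\rho(e)$.

A single point cannot be near both ends of $[a^1,a^2]$. Hence $S$ fails to be lower semicontinuous at every $a$ with $\arg(a^2-a^1)\in Z$, and these $a$ form a set of positive measure.
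\end{example}

\section{Conclusions}\label{sec6}

For every strictly convex Minkowski function, ties between optimal clusterings form a null set, and the probability of a near tie is linear in the tolerance. Under power type convexity, the optimal clustering of noisy data survives all errors of inverse polynomial size with high probability. For $2$-convex norms, the whole solution set then moves at a polynomially bounded rate.

We have not optimized the exponents, and the true growth of $K$ in $m$ is unknown to us even in the Euclidean plane. It would also be useful to know whether polynomial bounds hold for independent points with arbitrary bounded densities, since our volume comparison uses the regularity of the Gaussian density.

\begin{thebibliography}{99}

\bibitem{AMR} D. Arthur, B. Manthey, H. R\"oglin, Smoothed analysis of the $k$-means method, \emph{J. ACM} 58 (2011), Article 19.

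\bibitem{ABS} P. Awasthi, A. Blum, O. Sheffet, Center-based clustering under perturbation stability, \emph{Inform. Process. Lett.} 112 (2012), 49--54.

\bibitem{BV} R. Beier, B. V\"ocking, Typical properties of winners and losers in discrete optimization, \emph{SIAM J. Comput.} 35 (2006), 855--881.

\bibitem{CFM} L.A. Caffarelli, M. Feldman, R.J. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, \emph{J. Amer. Math. Soc.} 15 (2002), 1--26.

\bibitem{CMRR} V. Cohen-Addad, A. de Mesmay, E. Rotenberg, A. Roytman, The bane of low-dimensionality clustering, \emph{Proc. SODA 2018}; arXiv:1711.01171.

\bibitem{Cooper} L. Cooper, Location-allocation problems, \emph{Oper. Res.} 11 (1963), 331--343.

\bibitem{CYY} T.H. Cuong, J.-C. Yao, N.D. Yen, Qualitative properties of the minimum sum-of-squares clustering problem, \emph{Optimization} 69 (2020), 2131--2154.

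\bibitem{HLNY} N.H. Hai, V.S.T. Long, N.M. Nam, N.D. Yen, Stability analysis of generalized multi-source Weber problems, arXiv:2609.16703.

\bibitem{Hanner} O. Hanner, On the uniform convexity of $L^p$ and $l^p$, \emph{Ark. Mat.} 3 (1956), 239--244.

\bibitem{LN} V.S.T. Long, N.M. Nam, Generalized multi-source Weber problems with product constraint sets: theory and algorithms, arXiv:2612.45787.

\bibitem{LNTT} V.S.T. Long, N.M. Nam, T.H. Tai, C. Tammer, The existence and stability of generalized multi-source Weber problems, arXiv:2607.27900.

\bibitem{MS} N. Megiddo, K.J. Supowit, On the complexity of some common geometric location problems, \emph{SIAM J. Comput.} 13 (1984), 182--196.

\bibitem{MVV} K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, \emph{Combinatorica} 7 (1987), 105--113.

\bibitem{Ohta} S. Ohta, On the measure contraction property of metric measure spaces, \emph{Comment. Math. Helv.} 82 (2007), 805--828.

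\bibitem{ST} D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004), 385--463.

\bibitem{Stechkin} S.B. Stechkin, Approximation properties of sets in normed linear spaces, \emph{Rev. Math. Pures Appl.} 8 (1963), 5--18.

\end{thebibliography}

\end{document}
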